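\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb, mathtools}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\imag}{Im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\bbm}{\begin{bmatrix}}
\newcommand{\ebm}{\end{bmatrix}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1, #2\rangle}
\newcommand{\half}{\tfrac{1}{2}}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\LARGE\bfseries Uniqueness of physical realizations\\ of passive and reciprocal systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

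\begin{document}
\maketitle

\begin{abstract}
Passivity and reciprocity lead to physical state-space realizations, in which the squared norm of the state is the energy and a signature operator splits it into two types. This paper asks whether the resulting energy space is determined by the impulse response. The question is answered for minimal realizations on complex Hilbert spaces with bounded input operator and no feedthrough. The least energy that they assign to a reachable state equals, within a factor of two, its available storage plus a norm of the Lagrangian along its free motion. This yields a necessary and sufficient condition for all physical realizations to be isomorphic. It also yields a frequency-wise criterion for linear time-and-space-invariant (LTSI) realizations with finitely many fields and measurable symbols. For the Timoshenko beam with unit constants and viscous damping in both equations, the physical LTSI realization is unique up to isomorphism exactly when the rotational damping coefficient exceeds two.
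\end{abstract}

\section{Introduction}

The external behaviour of a passive system does not, in general, reveal how much energy the system stores. It only confines the storage to an interval, whose endpoints are the available storage and the required supply. Reciprocity narrows the choice. Willems \cite{willems} showed that a passive and reciprocal linear time-invariant (LTI) system has \emph{compatible} storages, which split into two types of energy whose difference, the Lagrangian, can be measured externally. See \cite{hughes, reis} for later developments and \cite{arovstaffans} for infinite dimensions. The compatible storage is unique for lossless systems and for relaxation systems, but not in general \cite{willems, schaft}.

Shali and Sepulchre \cite{shali} used compatible storages to turn a possibly ill-posed linear time-and-space-invariant (LTSI) system into a well-posed port-Hamiltonian one. For the Timoshenko beam, which is lossless, their construction returns the state known from mechanics. With dissipation, it requires the choice of a compatible storage. In finite dimensions, that choice is a choice of coordinates. In infinite dimensions, it can change the set of states that have finite energy.

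The corresponding issue for passivity alone was settled by Arov and Nudelman. They characterized the transfer functions whose minimal passive realizations are all unitarily equivalent \cite{arov2000} or all similar \cite{arov2002}. Similarity amounts to equivalence of the available storage and the required supply, a condition that takes no account of reciprocity and that relaxation systems need not satisfy. In the absence of dynamics, the issue is the uniqueness of Kre\u{\i}n space completions, see \cite{curgus}. We are not aware of a criterion for realizations that are both passive and reciprocal.

In this paper, we give such a criterion for minimal realizations with bounded input operator and no feedthrough. Its basis is a two-sided estimate of the least compatible storage of a state by two external quantities (Theorem~\ref{thm:least}). The estimate is independent of the dimension, and both coefficients of the upper bound are optimal. We deduce that the energy space is unique if and only if every state either can deliver a fixed fraction of its energy to the port, or displays a fixed imbalance between its two types of energy during free motion (Theorem~\ref{thm:unique}). Lossless systems always meet the first alternative and relaxation systems the second. For LTSI realizations with finitely many fields, the criterion can be checked one frequency at a time, and the imbalance is simply the peak value of the Lagrangian (Theorem~\ref{thm:ltsi}).

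The paper is organized as follows. Section~\ref{sec:example} exhibits a system with many energy spaces. Section~\ref{sec:prelim} collects notation and basic facts about storages. Section~\ref{sec:least} estimates the least compatible storage. Sections~\ref{sec:unique} and~\ref{sec:ltsi} characterize uniqueness for general and for LTSI realizations, and Section~\ref{sec:conclusion} concludes.

\section{Motivating example}\label{sec:example}

Consider a diffusing field $y$ on the real line, coupled to a damped wave $r$ travelling to the right and a damped wave $l$ travelling to the left:
\begin{equation}\label{eq:pde}
\begin{aligned}
\partial_t y &= \partial_x^2 y - 2y + r + \partial_x r + l + u,\\
\partial_t r &= -\partial_x r - r + y,\\
\partial_t l &= \partial_x l - l + y - \partial_x y.
\end{aligned}
\end{equation}
The input is $u$ and the output is $y$. Take the spatial Fourier transform and put $\beta = 1+j\omega$. For $\alpha\in[0,1]$, the state $(\hat y,\ \beta^\alpha\hat r,\ \bar\beta^{-\alpha}\hat l)$ has the state matrix
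\begin{equation*}
A_\alpha = \bbm -1-|\beta|^2 & \beta^{1-\alpha} & \bar\beta^{\alpha}\\ \beta^\alpha & -\beta & 0\\ \bar\beta^{1-\alpha} & 0 & -\bar\beta\ebm .
\end{equation*}
If $D$ exchanges the last two coordinates, then $DA_\alpha$ is self-adjoint. Moreover, a Schur complement shows that $A_\alpha+A_\alpha^*\leq 0$, because
\begin{equation*}
|\beta^{1-\alpha}+\bar\beta^\alpha|^2\leq (1+|\beta|)^2\leq 2(1+|\beta|^2).
\end{equation*}
Hence every $\alpha$ gives a well-posed, internally passive and self-dual realization of the same impulse response, minimal at every $\omega\neq 0$. In the original variables, its energy is
\begin{equation*}
\norm{y}_{L_2}^2+\norm{r}_{H^\alpha}^2+\norm{l}_{H^{-\alpha}}^2,
\end{equation*}
where $H^{\pm\alpha}$ are Sobolev spaces. No two of these energies are equivalent.

Asking for a model made of differential equations does not remove the ambiguity, since $\alpha=1$ gives the mirror image of \eqref{eq:pde}. Nor does asking for minimality at every frequency, since the same formulas apply with $\beta=1+j(1+\omega^2)$.

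Two features of a short travelling wave are responsible. Little of its energy can be recovered through the strongly damped field $y$. In addition, the Lagrangian $|\hat y|^2+2\re(\hat r\,\overline{\hat l}\,)$ pairs it only with the opposite wave, so one wave can be scaled up while the other is scaled down. We will show that the combination of these two features is the only source of nonuniqueness.

\section{Notation and preliminaries}\label{sec:prelim}

All spaces are complex, and inner products are linear in the first argument. We omit the customary factor $\half$ in energies, so that the supplied power is $2\re\inner{u}{y}$.

\subsection{Physical realizations}

Consider the system
\begin{equation*}
\Sigma:\quad \dot z(t) = Az(t)+Bu(t),\qquad y(t)=Cz(t),
\end{equation*}
where $A$ generates a $C_0$-semigroup $T_t$ on a Hilbert space $\calZ$, the input and output lie in a Hilbert space $\calU$, and $B$ and $C$ are bounded. Its impulse response is $G(t)=CT_tB$. Let
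\begin{equation*}
\calV=\operatorname{span}\{T_tBv: t\geq 0,\ v\in\calU\}
\end{equation*}
be the space of states reachable by finitely many impulses. The system is \emph{minimal} if $\calV$ is dense and no $z\neq0$ satisfies $CT_tz=0$ for all $t$.

\begin{definition}
The system $\Sigma$ is a \emph{physical realization} of $G$ if it is minimal, $\norm{T_t}\leq1$, $C=B^*$, and there is an operator $D=D^*=D^{-1}$ such that $DT_t=T_t^*D$ and $DB=B$.
\end{definition}

This is the structure delivered by \cite[Theorem~3]{shali}. It implies that $G(t)=G(t)^*$. Two realizations $\Sigma$ and $\Sigma'$ are \emph{isomorphic} if $VT_t=T_t'V$, $VB=B'$ and $C=C'V$ for some bounded $V$ with bounded inverse.

From now on, $\Sigma$ is a physical realization. Its \emph{Lagrangian} is the Hermitian form $S(x,w)=\inner{Dx}{w}$, which satisfies
\begin{equation}\label{eq:S}
S(T_tx,w)=S(x,T_tw),\quad S(x,Bv)=\inner{Cx}{v}.
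\end{equation}
In particular, $S(T_tBv,T_\tau Bv')=\inner{G(t+\tau)v}{v'}$, so $G$ determines $S$ on $\calV$.

\subsection{Forms and their duals}

By a \emph{form} we mean a nonnegative Hermitian form $P$, defined on $\calV$ unless stated otherwise and not necessarily bounded. We write $P(x)=P(x,x)$. If $N$ is a form on a vector space and $L$ maps that space linearly onto $\calV$, then $x\mapsto\inf\{N(w):Lw=x\}$ is a form, being a squared distance to $\ker L$. An instance is the parallel sum \cite{anderson}
\begin{equation*}
(P:R)(x)=\inf\{P(x_1)+R(x_2): x_1+x_2=x\},
\end{equation*}
which is bounded above by both $P$ and $R$. We call $P$ a \emph{Lyapunov form} if $P(T_tx)\leq P(x)$ for all $x\in\calV$ and $t\geq0$. Sums and parallel sums of Lyapunov forms are Lyapunov forms.

The \emph{dual} of a form $P$ is
\begin{equation*}
P^\dagger(x)=\sup_{w\in\calV}\ \{2\re S(x,w)-P(w)\}\in[0,\infty].
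\end{equation*}
This is the squared norm of the functional $S(\cdot,x)$ with respect to $P$, so $P^\dagger$ is a form whenever it is finite. It follows directly from the definition that duality reverses inequalities and that, for $c>0$,
\begin{equation}\label{eq:dual}
\begin{aligned}
(cP)^\dagger&=P^\dagger/c, & (P:R)^\dagger&=P^\dagger+R^\dagger,\\
P^{\dagger\dagger}&\leq P, & \big(\half(P+R)\big)^\dagger&\leq\half(P^\dagger+R^\dagger).
\end{aligned}
\end{equation}
If $P$ is a Lyapunov form, then \eqref{eq:S} gives $P^\dagger(T_tx)\leq P^\dagger(x)$.

\subsection{Storages}

A \emph{storage} is a Lyapunov form $Q$ with $Q(x,Bv)=\inner{Cx}{v}$ for all $x\in\calV$ and $v\in\calU$. The last condition is equivalent to
\begin{equation}\label{eq:port}
Q(x+Bv)=Q(x)+\sigma(x,v),
\end{equation}
where $\sigma(x,v)=2\re\inner{Cx}{v}+\inner{CBv}{v}$. A storage is \emph{compatible} if $Q^\dagger=Q$. For example, $\norm{\cdot}^2$ is a compatible storage. In finite dimensions, storages are the matrices $Q>0$ with $A^*Q+QA\leq0$ and $QB=C^*$, and $Q^\dagger=DQ^{-1}D$. These notions therefore agree with those of \cite{willems, shali}.

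An \emph{impulse train} is a finitely supported map $u:[0,\infty)\to\calU$. Applying the impulses $u(t)$ at the times $-t$ produces the state $Lu$ and costs the energy $N(u)$, where
\begin{equation*}
Lu=\sum_t T_tBu(t),\quad N(u)=\sum_{t,\tau}\inner{G(|t-\tau|)u(t)}{u(\tau)}.
\end{equation*}
The \emph{required supply} is $Q_+(x)=\inf\{N(u):Lu=x\}$, and the \emph{available storage} is $Q_-=Q_+^\dagger$. By \eqref{eq:S},
\begin{equation*}
Q_-(x)=\sup_u\Big\{-2\re\sum_t\inner{CT_tx}{u(t)}-N(u)\Big\},
\end{equation*}
which is the energy that future impulses can extract from $x$.

The next two lemmas adapt classical facts to this setting. The iteration in the first one follows the idea of \cite[Theorem~7]{willems}.

\begin{lemma}\label{lem:basic}
Both $Q_-$ and $Q_+$ are storages. If $Q$ is a storage, then $Q_-\leq Q\leq Q_+$, the dual $Q^\dagger$ is a storage, and there is a compatible storage $P\leq\half(Q+Q^\dagger)$.
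\end{lemma}

\proof
Shifting a train by $t\geq 0$ leaves $N(u)$ unchanged and replaces $Lu$ by $T_tLu$. Adding $v$ to $u(0)$ adds $\sigma(Lu,v)$ to $N(u)$ and $Bv$ to $Lu$. Every train is obtained from zero by these two operations, so $Q(Lu)\leq N(u)$ for every storage $Q$. Taking $Q=\norm{\cdot}^2$ gives $N\geq0$. Thus $Q_+$ is a form that dominates all storages, and the same two operations show that it is a storage.

By \eqref{eq:S}, replacing $(x,w)$ by $(x+Bv,w+Bv)$ increases $2\re S(x,w)$ by $\sigma(x,v)+\sigma(w,v)$. Hence $Q^\dagger$ satisfies \eqref{eq:port}. It also vanishes at zero and does not increase under $T_t$. It is therefore finite on $\calV$ and is a storage. In particular, $Q_-$ is a storage. Dualizing $Q^\dagger\leq Q_+$ gives $Q\geq Q^{\dagger\dagger}\geq Q_-$.

Finally, define storages by $P_0=Q$ and $P_{k+1}=\half(P_k+P_k^\dagger)$. By \eqref{eq:dual}, $P_k^\dagger\leq P_k$ for $k\geq1$. Hence $P_1\geq P_2\geq\cdots$, and the pointwise limit $P$ is a storage. Interchanging two suprema gives
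\begin{equation*}
P^\dagger=\lim_k P_k^\dagger=\lim_k\,(2P_{k+1}-P_k)=P.
\end{equation*}
\endproof

\begin{lemma}\label{lem:corr}
Every compatible storage $Q$ defines a physical realization $\Sigma_Q$ of $G$ on the completion of $(\calV,Q)$. Every physical realization of $G$ is unitarily isomorphic to some $\Sigma_Q$. Furthermore, $\Sigma_Q$ is isomorphic to $\Sigma$ if and only if $\norm{\cdot}^2\leq cQ$ for some $c>0$, in which case also $Q\leq c\norm{\cdot}^2$.
\end{lemma}

\proof
Compatibility gives $|S(x,w)|^2\leq Q(x)Q(w)$. Since $S$ is nondegenerate on the dense space $\calV$, the form $Q$ is definite. The maps $T_t$ extend to contractions on the completion. They are strongly continuous because
\begin{equation*}
Q(T_tBv-Bv)\leq2\re\inner{(G(0)-G(t))v}{v}\to0
\end{equation*}
as $t\to0$. The map $B$ is bounded because $Q(Bv)=\norm{Bv}^2$, and its adjoint extends $C$. Write $S(x,w)=Q(D_Qx,w)$ with $D_Q$ self-adjoint. Then $Q(D_Qx)=Q^\dagger(x)=Q(x)$, so $D_Q^2=I$. By \eqref{eq:S}, $D_QT_t=T_t^*D_Q$ and $D_QB=B$. If $z$ is unobservable, then $D_Qz$ is orthogonal to $\calV$, so $z=0$.

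Let $\Sigma'$ be any physical realization of $G$. We have $S(Lu,L\tilde u)=S'(L'u,L'\tilde u)$ for all trains, so nondegeneracy gives $\ker L=\ker L'$. Hence $Lu\mapsto L'u$ is a bijection $\calV\to\calV'$ that respects $T_t$, $B$, $C$ and $S$. It pulls the squared norm of $\calZ'$ back to a compatible storage $Q$. Any isomorphism extends this bijection, so one exists if and only if $Q$ is equivalent to $\norm{\cdot}^2$. The two inequalities in the statement are duals of each other.
\endproof

\section{The least compatible storage}\label{sec:least}

In this section, we estimate the least energy that a physical realization can assign to a state $z\in\calV$, namely,
\begin{equation*}
E(z)=\inf\{Q(z): Q\text{ is a compatible storage}\}.
\end{equation*}
Besides $Q_-(z)$, the estimate involves the Lagrangian along the free motion,
\begin{equation*}
\ell_z(t)=S(T_tz,T_tz)=S(T_{2t}z,z),\qquad t\geq0.
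\end{equation*}
In a mechanical system, $\ell_z(t)$ is the kinetic energy minus the potential energy at time $t$.

For a function $\ell$ on $[0,\infty)$, let $\norm{\ell}_*$ be the infimum of the total variations $|\mu|(\bbR)$ of the complex measures $\mu$ with
\begin{equation*}
\ell(t)=\int_\bbR e^{j\theta t}\,\dd\mu(\theta)\quad\text{for all }t\geq0.
\end{equation*}
This norm dominates the supremum norm $\norm{\ell}_\infty$ and is invariant under rescaling of time. Every contraction $C_0$-semigroup $T_t$ on a Hilbert space is the compression of a unitary group \cite[Chapter~I]{nagy}. By the spectral theorem, it follows that
\begin{equation}\label{eq:dilation}
\norm{t\mapsto\inner{T_tx}{w}}_*\leq\norm{x}\norm{w}.
\end{equation}

The main step is the following lemma. It converts a Lyapunov form, which ignores the port, into a compatible storage at a cost measured by $Q_-$ alone.

\begin{lemma}\label{lem:key}
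For every Lyapunov form $M$, there is a compatible storage $Q$ such that
\begin{equation*}
Q\leq 2Q_-+\half(M+M^\dagger).
\end{equation*}
\end{lemma}

\proof
Let $\Delta=Q_+-Q_-$ and define
\begin{equation*}
P=Q_-+\big((Q_-+M):\half\Delta\big).
\end{equation*}
We claim that $P$ is a storage. The second summand is at most $\half\Delta$, so it vanishes on the range of $B$. By the Cauchy--Schwarz inequality, $P(x,Bv)=Q_-(x,Bv)=\inner{Cx}{v}$.

Fix $t\geq0$ and consider the form $d(x)=Q_-(x)-Q_-(T_tx)$. Since $Q_+$ is a Lyapunov form, $\Delta(T_tx)\leq\Delta(x)+d(x)$. For any decomposition $x=x_1+x_2$, we obtain
\begin{align*}
P(T_tx)&\leq Q_-(T_tx)+(Q_-+M)(T_tx_1)+\half\Delta(T_tx_2)\\
&\leq Q_-(x)+(Q_-+M)(x_1)+\half\Delta(x_2)\\
&\qquad-\big(d(x)+d(x_1)-\half d(x-x_1)\big).
\end{align*}
The last bracket equals $\half d(x+x_1)\geq0$. Taking the infimum over decompositions gives $P(T_tx)\leq P(x)$, which proves the claim.

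Choosing $x_2=0$ shows that $P\leq2Q_-+M$. On the other hand, $Q_-(x)+Q_-(x_1)\geq\half Q_-(x_2)$ for every decomposition, so $P\geq M:\half Q_+$. By \eqref{eq:dual}, this yields $P^\dagger\leq M^\dagger+2Q_-$. It remains to apply Lemma~\ref{lem:basic} to $P$.
\endproof

\begin{theorem}\label{thm:least}
Let $\Sigma$ be a physical realization. For all $z\in\calV$,
\begin{equation}\label{eq:least}
\max\{Q_-(z),\norm{\ell_z}_*\}\leq E(z)\leq2Q_-(z)+\norm{\ell_z}_*.
\end{equation}
\end{theorem}

\proof
Let $Q$ be a compatible storage. Then $Q_-(z)\leq Q(z)$ by Lemma~\ref{lem:basic}. In $\Sigma_Q$, we have $\ell_z(t)=Q(T_{2t}z,D_Qz)$, so \eqref{eq:dilation} gives $\norm{\ell_z}_*\leq Q(z)$. This proves the lower bound.

For the upper bound, let $\varepsilon>0$ and choose $\mu$ such that
\begin{equation*}
S(T_tz,z)=\int e^{j\theta t}\,\dd\mu(\theta),\quad|\mu|(\bbR)\leq\norm{\ell_z}_*+\varepsilon.
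\end{equation*}
For a finitely supported $a:[0,\infty)\to\bbC$, put
\begin{equation*}
z_a=\sum_ta(t)T_tz,\qquad p_a(\theta)=\sum_ta(t)e^{j\theta t},
\end{equation*}
so that $S(z_a,z)=\int p_a\,\dd\mu$. Define the form
\begin{equation*}
M(x)=\inf_a\Big\{\int|p_a|^2\,\dd|\mu|+\varepsilon^{-1}\norm{x-z_a}^2\Big\}.
\end{equation*}
Shifting $a$ by $t$ replaces $z_a$ by $T_tz_a$ and leaves $|p_a|$ unchanged, so $M$ is a Lyapunov form. Taking for $a$ the unit impulse at zero gives $M(z)\leq|\mu|(\bbR)$. Writing $x=z_a+w$ and maximizing over $a$ and $w$ separately gives
\begin{align*}
M^\dagger(z)&=\sup_a\Big\{2\re\int p_a\,\dd\mu-\int|p_a|^2\,\dd|\mu|\Big\}+\varepsilon\norm{z}^2\\
&\leq|\mu|(\bbR)+\varepsilon\norm{z}^2,
\end{align*}
where we used $2|p_a|-|p_a|^2\leq1$. Now apply Lemma~\ref{lem:key} and let $\varepsilon\to0$.
\endproof

Norms defined by such infima are a standard tool in the study of operators similar to contractions, see, e.g., \cite{holbrook}. The next example shows that neither coefficient in the upper bound can be reduced, even if the other one is increased.

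\begin{example}
For $0<\varepsilon<1$, consider the physical realization
\begin{equation*}
A=\bbm-1&\varepsilon\\-\varepsilon&-1\ebm,\quad B=\bbm1\\0\ebm,\quad D=\bbm1&0\\0&-1\ebm.
\end{equation*}
Its storages are the matrices $\diag(1,q)$ with $4q\geq\varepsilon^2(1-q)^2$. Only $q=1$ is compatible, and $Q_-\to\diag(1,0)$ as $\varepsilon\to0$. The eigenvector $z=(1,j)$ has $E(z)=2$, $\ell_z=0$ and $Q_-(z)\to1$. The state $z=(0,1)$ has $E(z)=1$, $\norm{\ell_z}_*\leq1$ and $Q_-(z)\to0$.
\end{example}

\section{Uniqueness of physical realizations}\label{sec:unique}

We now turn to the question of uniqueness. Let
\begin{equation*}
\Phi(z)=Q_-(z)+\norm{\ell_z}_*,
\end{equation*}
so that $\half\Phi\leq E\leq2\Phi$ by Theorem~\ref{thm:least}. If $\Phi$ is not bounded below on the unit sphere, then there are compatible storages that are arbitrarily small at individual unit states. Each of them could still be equivalent to the norm. The proof below merges them into a single one that is not.

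\begin{theorem}\label{thm:unique}
Let $\Sigma$ be a physical realization of $G$. The following statements are equivalent.
\begin{enumerate}
\item All physical realizations of $G$ are isomorphic.
\item There is $c>0$ such that $\norm{z}^2\leq c\,\Phi(z)$ for all $z\in\calV$.
\item There is $c>0$ such that $|S(x,w)|^2\leq c\,\Phi(x)\Phi(w)$ for all $x,w\in\calV$.
\end{enumerate}
\end{theorem}

\proof
Statement 2 implies statement 3 because $|S(x,w)|\leq\norm{x}\norm{w}$. Conversely, statement 3 and $\Phi(w)\leq2\norm{w}^2$ give $\norm{x}^2\leq2c\,\Phi(x)$. If statement 2 holds, then $\norm{\cdot}^2\leq2cQ$ for every compatible storage $Q$, and statement 1 follows from Lemma~\ref{lem:corr}.

Suppose that statement 2 fails. By Theorem~\ref{thm:least}, the infimum of $E$ over the unit vectors of $\calV$ is zero. Set $\varepsilon_1=1$. Given $\varepsilon_k$, choose a unit vector $z_k\in\calV$ and a compatible storage $Q_k$, and then $\varepsilon_{k+1}\in(0,\varepsilon_k/2]$, such that
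\begin{equation*}
Q_k(z_k)\leq\varepsilon_k/k,\qquad\varepsilon_{k+1}Q_+(z_k)\leq1/k.
\end{equation*}
Note that $Q_-(z_k)\leq\varepsilon_k/k$ as well. Define
\begin{equation*}
M_k=Q_k:(\varepsilon_kQ_+):(\varepsilon_{k+1}^{-1}Q_-),\qquad M=\sum_{k\geq1}M_k.
\end{equation*}
Since $M\leq2Q_+$, the sum is finite and $M$ is a Lyapunov form. Bounding each $M_i$ by one of its three constituents gives
\begin{equation*}
M(z_k)\leq\sum_{i<k}\frac{Q_-(z_k)}{\varepsilon_{i+1}}+Q_k(z_k)+\sum_{i>k}\varepsilon_iQ_+(z_k)\leq\frac5k.
\end{equation*}
Furthermore, $M\geq M_k$ and $Q_-^\dagger\leq Q_+$, so \eqref{eq:dual} gives
\begin{equation*}
M^\dagger(z_k)\leq Q_k(z_k)+\frac{Q_-(z_k)}{\varepsilon_k}+\varepsilon_{k+1}Q_+(z_k)\leq\frac3k.
\end{equation*}
By Lemma~\ref{lem:key}, there is a compatible storage $Q$ with $Q(z_k)\leq6/k$ for all $k$. By Lemma~\ref{lem:corr}, $\Sigma_Q$ is not isomorphic to $\Sigma$.
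\endproof

\begin{remark}
Statement 3 is a property of the impulse response alone, since $S$, $Q_-$ and $\ell_z$ are computed from $G$ once the states are written as $Lu$. Statement 2 contains the two classical cases of uniqueness. For a lossless system, $Q_-(z)=\norm{z}^2$. For a relaxation system, $D=I$ and $\ell_z(0)=\norm{z}^2$.
\end{remark}

\section{Uniqueness of physical LTSI realizations}\label{sec:ltsi}

In this section, we compare only realizations that are space invariant. A \emph{physical LTSI realization} has $\calU=L_2(\bbR^s,\bbC^m)$ and $\calZ=L_2(\bbR^s,\bbC^n)$. It is given by a constant matrix $D$ and measurable Fourier symbols $\hat A_\omega$ and $\hat B_\omega$, the latter bounded, that form a physical realization $\hat\Sigma_\omega$ on $\bbC^n$ for almost every $\omega\in\bbR^s$. Such a system is a physical realization in the earlier sense. We call it \emph{real} if $D$, $\hat A_\omega$ and $\hat B_\omega$ are real matrices. We write $Q_{-,\omega}$, $Q_{+,\omega}$, $E_\omega$ and $\ell_{\omega,z}$ for the quantities associated with $\hat\Sigma_\omega$.

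Since the dimension $n$ is fixed, the norm $\norm{\cdot}_*$ can be replaced by a simpler one.

\begin{lemma}\label{lem:kreiss}
For every $n$, there is $K_n\geq2$ such that $\norm{\ell}_*\leq K_n\norm{\ell}_\infty$ for every bounded function on $[0,\infty)$ of the form $\ell(t)=\inner{e^{Xt}x}{w}$ with $X\in\bbC^{n\times n}$.
\end{lemma}

\proof
The left translates of $\ell$ span a space of dimension at most $n$. By John's ellipsoid theorem, this space has a Euclidean norm with $\norm{f}_\infty\leq\norm{f}\leq\sqrt n\norm{f}_\infty$. In this norm, the translation semigroup $e^{Yt}$ is bounded by $\sqrt n$. The Kreiss matrix theorem \cite[Section~2.3]{kreiss} states that such a bound implies the existence of $H$ with $K^{-1}I\leq H\leq KI$ and $Y^*H+HY\leq0$, where $K$ depends only on $n$. In the norm defined by $H$, translation is contractive, $\ell$ has norm at most $\sqrt{Kn}\norm{\ell}_\infty$, and evaluation at zero has norm at most $\sqrt K$. The claim follows from \eqref{eq:dilation}.
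\endproof

\begin{theorem}\label{thm:ltsi}
Let $\Sigma$ be a physical LTSI realization of $G$. All physical LTSI realizations of $G$ are isomorphic if and only if there is $c>0$ such that, for almost every $\omega$,
\begin{equation}\label{eq:test}
\norm{z}^2\leq c\Big(Q_{-,\omega}(z)+\sup_{t\geq0}|\ell_{\omega,z}(t)|\Big)
\end{equation}
for all $z\in\bbC^n$. Otherwise, there is a continuum of pairwise nonisomorphic ones. If $\Sigma$ is real, the same statements hold for real physical LTSI realizations, with $z$ restricted to $\bbR^n$.
\end{theorem}

\proof
Let $\Sigma'$ be another physical LTSI realization of $G$. For almost every $\omega$, the minimal systems $\hat\Sigma_\omega$ and $\hat\Sigma_\omega'$ have the same impulse response. They are therefore related by a unique similarity $V_\omega$, which is measurable in $\omega$ because it can be expressed through the controllability matrices. By Lemma~\ref{lem:corr}, $Q_\omega=V_\omega^*V_\omega$ is a compatible storage of $\hat\Sigma_\omega$. Since $Q_\omega^{-1}=DQ_\omega D$, the matrices $Q_\omega$ and $Q_\omega^{-1}$ have the same norm. An isomorphism from $\Sigma$ to $\Sigma'$ must agree on $\calV$ with the closed operator whose symbol is $V_\omega$. Hence one exists if and only if $\norm{Q_\omega}$ is essentially bounded.

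Conversely, every measurable family of compatible storages arises in this way. Indeed, $DQ_\omega^{1/2}D=Q_\omega^{-1/2}$ and $Q_\omega^{1/2}\hat B_\omega=\hat B_\omega$, so the similarity $V_\omega=Q_\omega^{1/2}$ yields a physical LTSI realization with the same $D$ and $\hat B_\omega$.

The compatible storages of $\hat\Sigma_\omega$ form a compact set. Let $\kappa_\omega$ be their largest norm. As the least eigenvalue of a compatible $Q$ is $1/\norm{Q}$, we have
\begin{equation*}
1/\kappa_\omega=\inf_{\norm{z}=1}E_\omega(z).
\end{equation*}
By Theorem~\ref{thm:least} and Lemma~\ref{lem:kreiss}, $E_\omega(z)$ lies between $\half$ and $K_n$ times the bracket in \eqref{eq:test}. Thus \eqref{eq:test} holds for some $c$ if and only if $\kappa_\omega$ is essentially bounded. In that case, all physical LTSI realizations are isomorphic.

Suppose that $\kappa_\omega$ is not essentially bounded. The condition that $Q$ be a compatible storage of largest norm is semialgebraic in $(\hat A_\omega,\hat B_\omega,Q)$. A semialgebraic family of nonempty sets has a semialgebraic, hence Borel, selection \cite[Chapter~6]{dries}. This gives measurable compatible storages $Q_\omega$ with $\norm{Q_\omega}=\kappa_\omega$. Choose disjoint sets $\Omega_k$ of positive measure on which $\kappa_\omega\geq k$. For a set $\mathcal I$ of positive integers, use the storage $Q_\omega$ on $\bigcup_{k\in\mathcal I}\Omega_k$ and the identity elsewhere. Two index sets with infinite symmetric difference give nonisomorphic realizations, so there is a continuum of them.

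In the real case, it suffices to show that $E_\omega(z)$ for real $z$ is unchanged when only real storages are allowed, since real symmetric matrices have real eigenvectors and the similarities above are then real. If $Q$ is compatible, so is its entrywise conjugate $\bar Q$. The real storage $P=\half(Q+\bar Q)$ satisfies $P(z)=Q(z)$ for real $z$, and $P^\dagger\leq P$ by \eqref{eq:dual}. The iteration of Lemma~\ref{lem:basic} then produces a real compatible storage below $P$.
\endproof

For relaxation systems, reciprocity fixes the energy space however far apart $Q_{-,\omega}$ and $Q_{+,\omega}$ are. For uniformly underdamped systems, it fixes the energy space only if passivity has already done so.

\begin{corollary}
Let $\Sigma$ be a physical LTSI realization. Suppose that there is $\varepsilon>0$ such that, for almost every $\omega$, all eigenvalues of $\hat A_\omega$ satisfy $|\imag\lambda|>\varepsilon|\re\lambda|$. Then all physical LTSI realizations are isomorphic if and only if $Q_{+,\omega}\leq cQ_{-,\omega}$ almost everywhere for some $c>0$.
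\end{corollary}

\proof
Sufficiency follows from $I\leq Q_{+,\omega}$ and \eqref{eq:test}. For necessity, assume \eqref{eq:test}, fix $\omega$ and drop it from the notation. Write $z=z_1+z_2$ with $z_1\in Z_1$ and $z_2\in Z_2$, the spectral subspaces of $A$ for the upper and lower half-planes. Generalized eigenspaces for $\lambda$ and $\nu$ are $S$-orthogonal unless $\nu=\bar\lambda$. Hence $\ell_{z_i}=0$, and $\norm{z_i}^2\leq cQ_-(z_i)$.

Choose $\eta>0$ so small that the eigenvalues of $X=A-\eta I$ still satisfy the sector condition. Let $\Pi$ be the product of the factors $(X-\nu I)(X+\bar\nu I)^{-1}$ over the eigenvalues $\nu$ of $X$ in the lower half-plane, with multiplicity. Each factor is a contraction for $Q_-$. Moreover, $\Pi$ annihilates $Z_2$ and preserves $Z_1$. For eigenvalues $\lambda$ in the upper half-plane, the sector condition gives
\begin{equation*}
|\lambda-\nu|/|\lambda+\bar\nu|\geq\delta:=\varepsilon/\sqrt{1+\varepsilon^2}.
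\end{equation*}
So the determinant of $\Pi$ on $Z_1$ has modulus at least $\delta^{n^2}$. The least singular value of a contraction is at least the modulus of its determinant, whence
\begin{equation*}
Q_-(z)\geq Q_-(\Pi z_1)\geq\delta^{2n^2}Q_-(z_1).
\end{equation*}
The same bound holds for $z_2$. Therefore $I\leq c'Q_-$ with $c'=4c\delta^{-2n^2}$, and duality gives $Q_+\leq c'I\leq c'^2Q_-$.
\endproof

To verify \eqref{eq:test} in examples, note that under the feedback $u=-y$ every storage decreases at a rate of at least $2\norm{y}^2$. The bracket in \eqref{eq:test} is therefore bounded below by
\begin{equation}\label{eq:F}
F_\omega(z)=2\int_0^1\norm{y(t)}^2\,\dd t+\max_{0\leq t\leq1}|\ell_{\omega,z}(t)|,
\end{equation}
where $y$ is the closed-loop output from the initial state $z$. This function is defined without minimality and is continuous in $z$ and the system matrices. It vanishes exactly when $z$ is unobservable and $\ell_{\omega,z}=0$. We apply it to a damped version of the beam studied in \cite{shali}.

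\begin{example}
For $a,b>0$, consider the Timoshenko beam
\begin{align*}
\partial_t^2q&=\partial_x(\partial_xq-\varphi)-a\,\partial_tq+u,\\
\partial_t^2\varphi&=\partial_x^2\varphi+(\partial_xq-\varphi)-b\,\partial_t\varphi,
\end{align*}
with output $y=\partial_tq$. We claim that \emph{its physical LTSI realizations are all isomorphic if and only if $b>2$, and its real ones are all isomorphic if and only if $b\neq2$.}

The state $(\partial_tq,\ j\partial_t\varphi,\ j(\partial_xq-\varphi),\ \partial_x\varphi)$ gives a real physical LTSI realization with $\hat B_\omega=e_1$, $D=\diag(1,1,-1,-1)$ and
\begin{equation*}
\hat A_\omega=\bbm-a&0&\omega&0\\0&-b&1&-\omega\\-\omega&-1&0&0\\0&\omega&0&0\ebm.
\end{equation*}
It is minimal for $\omega\neq0$, so $F_\omega(z)>0$ for $\omega\neq0$ and $z\neq0$. It remains to examine $|\omega|\to\infty$ and $\omega\to0$.

Write the closed-loop matrix as $\omega J+X$, where $J^2=-I$. The rotated state $\zeta=e^{-\omega Jt}z$ obeys a linear equation whose coefficient is $\half(X-JXJ)$ plus multiples of $\cos2\omega t$ and $\sin2\omega t$. By integration by parts and Gr\"onwall's inequality, $\zeta$ converges uniformly on $[0,1]$ to the solution of the averaged equation as $|\omega|\to\infty$. Two rows of that equation are
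\begin{equation*}
2\dot\zeta_1=-(a+1)\zeta_1-\zeta_4,\qquad2\dot\zeta_3=-(a+1)\zeta_3-\zeta_2.
\end{equation*}
Since $y=\zeta_1\cos\omega t+\zeta_3\sin\omega t$, the first term of \eqref{eq:F} tends to $\int_0^1|\zeta_1|^2+|\zeta_3|^2\,\dd t$. By the displayed rows, this limit is positive definite in the initial state. Hence \eqref{eq:test} holds outside any neighbourhood of $\omega=0$.

At $\omega=0$, the unobservable states are those with $z_1=0$. For them, $\ell_{0,z}=|z_2|^2-|z_3|^2-|z_4|^2$, where $z_4$ is constant and $(z_2,z_3)$ decays. So $\ell_{0,z}=0$ forces $z_4=0$. Then $\ell_{0,z}$ solves a linear differential equation of order two, and it vanishes exactly when its initial value and slope do:
\begin{equation}\label{eq:neutral}
|z_2|=|z_3|,\qquad2\re(z_2\bar z_3)=b|z_2|^2.
\end{equation}
There is a nonzero complex solution if and only if $b\leq2$, and a nonzero real solution if and only if $b=2$. If there is none, then \eqref{eq:test} follows by compactness.

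If there is one, consider the initial state $z^\omega=(0,z_2,z_3,-\omega z_3)$. Let $f$ start from $z^\omega$ and satisfy $f_1=0$, $f_4=-\omega f_3$ and
\begin{equation*}
\dot f_2=-bf_2+(1+\omega^2)f_3,\qquad\dot f_3=-f_2.
\end{equation*}
This is a trajectory of $\hat\Sigma_\omega$ with input $-\omega f_3$ and zero output, and it decays exponentially, uniformly for small $\omega$. Subtract it from any trajectory that starts at $z^\omega$, with input $u$ and output $y$. The difference starts at rest, so its energy balance gives
\begin{equation*}
0\leq\int_0^\tau2\re\big((u+\omega f_3)\bar y\big)-2a|y|^2\,\dd t.
\end{equation*}
The extracted energy is therefore at most $\frac{\omega^2}{2a}\int_0^\infty|f_3|^2\,\dd t$. As the least storage equals the supremum of the extracted energy \cite{willems}, we get $Q_{-,\omega}(z^\omega)\to0$ as $\omega\to0$. Moreover, $\ell_{\omega,z^\omega}\to0$ uniformly on every interval $[0,\tau]$. Beyond $\tau$, its modulus is at most $\norm{e^{\hat A_\omega\tau}z^\omega}^2$, whose limit is arbitrarily small for large $\tau$. Hence \eqref{eq:test} fails, which proves the claim.
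\end{example}

The last example shows that Theorems~\ref{thm:unique} and~\ref{thm:ltsi} answer different questions. An LTSI system can have a physical realization that is isomorphic to none of its physical LTSI realizations.

\begin{example}
Let $\beta_-=1/(1+\omega^2)$ and $\beta_+=1-\beta_-$, and let $\hat\Sigma_\omega$ be the direct sum of the two systems
\begin{equation*}
A_\pm=\bbm-1&\beta_\pm\\\pm\beta_\pm&-1\ebm,\quad B_\pm=\bbm1\\0\ebm,\quad D_\pm=\bbm1&0\\0&\pm1\ebm.
\end{equation*}
For each $\beta_+\in[0,1]$, the unobservable states lie on at most one coordinate axis, where the Lagrangian is definite. By \eqref{eq:F} and compactness, \eqref{eq:test} holds. Thus all physical LTSI realizations are isomorphic.

Now let $\hat z=(0,f_+,0,f_-)$, where $f_\pm\in L_2$ has norm one and is supported where $\beta_\pm\leq\varepsilon$. The symbol $\diag(1,\beta_+^2,1,\beta_-^2)$ defines a storage, so $Q_-(z)\leq2\varepsilon^2$. Furthermore,
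\begin{equation*}
\ell_z(t)=e^{-2t}\!\int|f_+|^2\cosh2\beta_+t-|f_-|^2\cos2\beta_-t\ \dd\omega.
\end{equation*}
As $\varepsilon\to0$, the even extension of $\ell_z$ tends to zero in $H^1(\bbR)$. Its Fourier transform then tends to zero in $L_1$, so $\norm{\ell_z}_*\to0$. Since $\Phi$ extends continuously to $\calZ$, by $Q_-\leq\norm{\cdot}^2$ and \eqref{eq:dilation}, statement 2 of Theorem~\ref{thm:unique} fails.
\end{example}

\section{Conclusion}\label{sec:conclusion}

We characterized when the physical realizations of a passive and reciprocal system, taken to be minimal with bounded input operator and no feedthrough, all have the same energy space. Uniqueness fails exactly when there are states whose energy is almost unrecoverable and remains almost equally divided between its two types. Damped travelling waves can have both properties, and so can the long shear waves of a damped Timoshenko beam. For such systems, the energy space is a modelling choice that input-output data cannot settle.

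Some questions remain open. Theorem~\ref{thm:least} determines the least compatible storage only up to a universal factor, and an exact external formula would be of interest. Theorem~\ref{thm:ltsi} allows measurable symbols. Section~\ref{sec:example} shows that nonuniqueness persists for polynomial symbols, but we have no exact criterion within that smaller class. It would also be useful to treat unbounded input operators, as they arise in boundary control.

\end{document}
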